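# Limits of Target-Based Rules for Whitening and Normalization in Two-Layer ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression targets are often whitened or normalized before training. In the Unconstrained Feature Model (UFM), the target covariance and the regularization strength decide whether this lowers the original-scale training MSE. We ask two questions about global minimizers of wide two-layer ReLU networks with weight decay: **(1)** what do the targets imply about test MSE after tuning the weight decay? **(2)** what do they imply about training MSE at matched weight decay?

Fix any target distribution with finite, nonsingular covariance $\Sigma$. Fix also finitely many invertible linear preprocessings, no two of which differ only by an orthogonal map and a scalar. For each large sample size, we construct an input distribution under which, with high probability, the tuned test MSEs are arbitrarily close to any prescribed values in $[0,\operatorname{Tr}\Sigma]$. Training MSEs can also be put in any order, but their differences are limited. We determine the largest fraction of the total variance that whitening can add to the training MSE, as a function of the top eigenvalue and over all output dimensions. When that eigenvalue is one, the fraction is $1/3$, whereas in the UFM it is zero.

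## 1 Introduction

A multi-output regressor can be trained on raw, normalized, or whitened targets, with its predictions mapped back to the original units. It would be convenient to choose among these options by inspecting the targets alone.

Andriopoulos et al. [2026] obtain such a rule in the UFM, which treats the last hidden layer as a free variable. Let $\bar\lambda=\operatorname{Tr}(\Sigma)/n$ be the average variance of the $n$ targets. For small regularization, their Theorems 5.2 and 5.4 show that whitening and normalization lower the training MSE when $\bar\lambda<1$ and raise it when $\bar\lambda>1$. Their experiments show the same signs for trained networks, on both training and test data. Their theorems concern only the surrogate's training error.

We study how far this result can be extended toward actual networks and test error. We work with global minimizers of sufficiently wide two-layer ReLU networks under ordinary weight decay. Call two linear preprocessings *inequivalent* if they do not differ merely by an orthogonal map and a scalar. We prove three results.

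- **Tuned test errors are unconstrained.** For any target distribution with finite, nonsingular covariance, and any finite list of pairwise inequivalent preprocessings, every vector of tuned test MSEs between $0$ and $\operatorname{Tr}\Sigma$ can be approximated by choosing the inputs. Training and test data have the same distribution, which depends on the sample size.
- **Training errors can have any order.** Under the same assumptions and at any common weight decay, the training MSEs can be put in any order, with arbitrarily large ratios.
- **A sharp additive guarantee survives.** At matched weight decay, whitening increases the training MSE by at most an explicit fraction of the total variance, depending only on the top eigenvalue. When the number of outputs is unrestricted, this fraction is optimal, even for arbitrarily small $\bar\lambda$.

In particular, if $\Sigma$ is not a multiple of the identity, there are inputs for which raw targets give nearly perfect prediction while whitened targets do essentially no better than the mean at *every* weight decay. Other inputs, with the same targets, give the reverse. These are worst-case results, and they are consistent with the rule being useful on particular benchmarks.

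## 2 Related work

### 2.1 Target preprocessing and unconstrained features

The UFM and the layer-peeled model are due to Mixon et al. [2022] and Fang et al. [2021]. The closest work to ours is Andriopoulos et al. [2026], from which we take the question and the original-scale comparison. Rangamani and Unal [2026] study the associated feature geometry in deep regressors empirically. Wadia et al. [2021] show that whitening the *inputs* can prevent generalization. We are not aware of earlier characterizations of the errors attainable under target preprocessing in ReLU networks.

### 2.2 Weight decay and the group lasso

Weight decay in a two-layer ReLU network is equivalent to a sparsity penalty on neurons [Neyshabur et al., 2015], which leads to convex formulations [Bach, 2017, Pilanci and Ergen, 2020]. With several outputs, the penalty is a group lasso [Shenouda et al., 2024]. Lippl and Lindsey [2023] and Nakhleh et al. [2024] study how it couples the outputs. We also need a reduction in the opposite direction, from an arbitrary group lasso to a network. It uses Gaussian mixtures whose components differ in variance, a type of data studied by Mei et al. [2018].

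### 2.3 Memorization and worst-case analysis

Several of our tools have precedents. Sagawa et al. [2020] combine competing features with nuisance coordinates that allow memorization, and Kobak et al. [2020] show that such coordinates act as implicit regularization. Dual certificates are standard for the group lasso [Obozinski et al., 2011]. We use a rank-one decomposition of the kind given by Sturm and Zhang [2003]. Our additive bound follows the Gram-matrix approach of performance estimation [Drori and Teboulle, 2014].

Theorem 4.1 resembles a no-free-lunch theorem [Wolpert, 1996]. However, it fixes the target distribution, prescribes the errors of specific learners simultaneously, and controls their entire regularization paths.

## 3 Network setup and two constructions

Given examples $(x_m,y_m)\in\mathbb R^D\times\mathbb R^n$, $m=1,\dots,M$, consider networks

$$f(x)=b+\sum_{l=1}^d v_l\,\sigma(u_l\cdot x+t_l),\qquad \sigma(t)=\max\{t,0\}.$$

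For an invertible matrix $T$ and weight decay $\gamma>0$, the training loss is

$$\frac1{2M}\sum_{m=1}^M|f(x_m)-Ty_m|^2+\frac\gamma2\sum_{l=1}^d\big(|v_l|^2+|u_l|^2+t_l^2\big).\tag{1}$$

The prediction is $T^{-1}f(x)$. Training and test MSE are the sample and population averages of $|T^{-1}f(x)-y|^2$. The unpenalized bias $b$ absorbs any centering of the targets. We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

**Throughout, $d\ge nM+1$, and "minimizer" means global minimizer of (1).** Define the cost of a parametrized network by

$$P(f)=\sum_l|v_l|\sqrt{|u_l|^2+t_l^2}.$$

The function $f$ is $P(f)$-Lipschitz. The penalty in (1) is at least $\gamma P(f)$, with equality after rescaling each neuron. By Carathéodory's theorem for cones, $nM+1$ neurons reproduce the training outputs and cost of any network. Hence a minimizer of (1) also minimizes

$$\frac1{2M}\sum_m|f(x_m)-Ty_m|^2+\gamma P(f)\tag{2}$$

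over networks of all widths.

Matrices $T,T'$ are *equivalent* if $T'=sOT$ with $s>0$ and $O$ orthogonal, that is, if $T'^\top T'$ is proportional to $T^\top T$. By (2), the pairs $(T,\gamma)$ and $(sOT,s\gamma)$ give the same predictors.

For i.i.d. data, a *preprocessing rule* computes from the training targets an invertible matrix $\hat T$ that converges in probability to an invertible limit $T$. Rules are inequivalent if their limits are. Raw targets, normalization, and whitening have limits $I$, $\operatorname{diag}(\Sigma)^{-1/2}$, and $\Sigma^{-1/2}$.

Our first construction gives each preprocessing its own preferred set of linear features of the target.

**Lemma 3.1.** *Let $y$ be centered with finite, nonsingular covariance, and let $T_1,\dots,T_k$ be invertible and pairwise inequivalent. There are disjoint finite sets $A_1,\dots,A_k\subset\mathbb R^n$ with union $A$, nonzero vectors $(v_a)_{a\in A}$, and constants $\mu\in(0,1)$ and $C$, such that*

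$$T_i=\sum_{a\in A_i}v_aa^\top.$$

*Moreover, with $P_i=\sum_{a\in A_i}|v_a|$, all vectors $(c_a)_{a\in A}$ satisfy*

$$\sum_{a\in A_i}|c_a|+(1-\mu)\sum_{a\notin A_i}|c_a|\ \ge\ P_i-C\Big\|T_iy-\sum_{a\in A}c_a(a\cdot y)\Big\|.\tag{3}$$

The second construction makes chosen features available to a network and limits what else it can use. Let $\alpha=(\alpha_j)$ be a finite random vector. Let $z=(z^{(j)})$ consist of independent standard Gaussian blocks in $\mathbb R^K$, independent of all other variables. For $s>0$, set

$$X(\alpha)=\Big(\big(s+\sqrt{2\pi}\,\alpha_j\big)z^{(j)}\Big)_j.$$

**Lemma 3.2.** *Given $\eta>0$ and finitely many square-integrable vectors $\alpha$ with the same index set, there are $s,K$ such that the following hold for each of them.*

(i) *For all vectors $c=(c_j)$, there is a network $F_c$, not depending on $\alpha$, with*

$$P(F_c)=\sum_j|c_j|,\qquad \Big\|F_c(X(\alpha))-\sum_jc_j\alpha_j\Big\|\le\eta P(F_c).$$

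(ii) *For every network $f$, there are numbers $w_j\ge0$ and functions $g_j(z)$, not depending on $\alpha$, such that*

$$\sum_jw_j\le P(f),\qquad|\mathbb Eg_j|\le w_j,\qquad\|g_j\|^2\le2\pi P(f)w_j,\tag{4}$$

$$\Big\|f(X(\alpha))-f(X(0))-\sum_j\alpha_jg_j\Big\|\le\eta P(f).\tag{5}$$

Suppose $Y$ and $\alpha$ are centered and jointly independent of $z$. Averaging over $z$ in (5), and then removing the constant term, gives

$$\Big\|Y-\sum_j(\mathbb Eg_j)\alpha_j\Big\|\le\|Y-f(X(\alpha))\|+\eta P(f).\tag{6}$$

All proofs are in Appendix A.

## 4 Test MSE under tuned weight decay

Our main result allows each preprocessing its own weight decay, even one chosen with access to the test distribution.

**Theorem 4.1.** *Fix a target distribution with finite, nonsingular covariance $\Sigma$, and $k$ pairwise inequivalent preprocessing rules. Let $E_1,\dots,E_k\in[0,\operatorname{Tr}\Sigma]$ and $\varepsilon>0$. There is $\gamma_0>0$ with the following property. For every sufficiently large $M$, there is a distribution of $(x,y)$ with the given target marginal such that, with probability at least $1-\varepsilon$ over $M$ i.i.d. examples, for all $i$:*

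(i) *for every $\gamma>0$, every minimizer for rule $i$ has test MSE at least $E_i-\varepsilon$;*

(ii) *for $\gamma=\gamma_0$, every minimizer for rule $i$ has test MSE at most $E_i+\varepsilon$.*

The interval cannot be enlarged. Sufficiently large weight decay gives the sample mean as predictor, and its test MSE tends to $\operatorname{Tr}\Sigma$. Inequivalence cannot be dropped, since equivalent fixed matrices give the same predictors as $\gamma$ varies.

Raw and whitened targets are inequivalent exactly when $\Sigma$ is not a multiple of $I$. Taking $(E_1,E_2)=(0,\operatorname{Tr}\Sigma)$, and then the reverse, gives the following.

**Corollary 4.2.** *Fix a target distribution whose covariance is finite, nonsingular, and not a multiple of $I$. Let $\varepsilon>0$. For every large $M$, there is an input distribution for which, with probability at least $1-\varepsilon$, raw targets achieve test MSE at most $\varepsilon$ at some weight decay, while whitened targets have test MSE at least $\operatorname{Tr}\Sigma-\varepsilon$ at every weight decay. Another input distribution exchanges the two roles.*

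This applies to the empirical target distributions of all four datasets in Table 1 of Andriopoulos et al. [2026]. Because the whole target distribution is fixed, higher moments cannot repair a covariance-based rule.

The construction has three ingredients. First, each rule has preferred features, which we erase from a chosen fraction of examples. Second, most examples carry a large random identifier and are cheap to memorize, so a small remaining group determines which features are learned. Third, that group contains slightly cheaper copies of all features, which prevent a rule from switching to another rule's features as the weight decay grows.

## 5 Training MSE under matched weight decay

We now consider the quantity covered by the UFM theorems. Here too the targets do not determine the order.

**Theorem 5.1.** *Fix a target distribution with finite, nonsingular covariance, and $k$ pairwise inequivalent rules listed in any order. Let $\gamma>0$ and $\Lambda>1$. There is an input distribution such that, with probability tending to one as $M\to\infty$, all minimizers at weight decay $\gamma$ have training errors satisfying*

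$$\mathrm{MSE}(\text{rule }i+1)>\Lambda\,\mathrm{MSE}(\text{rule }i),\qquad i=1,\dots,k-1.$$

The spectrum does limit the difference between training errors. Let $\varphi=(1+\sqrt5)/2$ and define the continuous function

$$\Gamma(\rho)=\begin{cases}\rho^2/(1+2\rho),&0<\rho\le\varphi,\\[2pt]1-\rho^{-2},&\rho\ge\varphi.\end{cases}$$

**Theorem 5.2.** (i) *For every dataset with sample target covariance $\hat\Sigma$, every invertible $T$, and every common weight decay, the training errors of all minimizers satisfy*

$$\mathrm{MSE}(T)\le\mathrm{MSE}(I)+\Gamma\big(\|T^{-1}\|_{\rm op}\big)\operatorname{Tr}\hat\Sigma.\tag{7}$$

(ii) *For all $\rho,\varepsilon>0$, there are $n$ and a Gaussian target distribution with diagonal covariance $\Sigma$, $\lambda_{\max}(\Sigma)=\rho^2$, and $\bar\lambda<\varepsilon$, with the following property. For each $\gamma>0$, there is an input distribution under which, with probability tending to one, both whitening and normalization increase the training MSE by at least $(\Gamma(\rho)-\varepsilon)\operatorname{Tr}\Sigma$.*

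For whitening, the argument of $\Gamma$ in (7) is $\lambda_{\max}(\hat\Sigma)^{1/2}$. For normalization, it is the largest marginal standard deviation.

For comparison, the UFM with regularization product $c$ has raw error $\sum_i\min\{c,\lambda_i\}$ and whitened error $\min\{c,1\}\sum_i\lambda_i$, where the $\lambda_i$ are the eigenvalues of $\hat\Sigma$ [Andriopoulos et al., 2026, Theorems 3.1 and 5.1]. Thus whitening never hurts in the UFM when $\lambda_{\max}\le1$. For ReLU networks with $\lambda_{\max}=1$, our examples have raw and whitened errors approaching one third and two thirds of the total variance.

## 6 Discussion

In the UFM, the cost of a centered feature depends only on its variance. In a network, it also depends on how easily the feature can be computed from the input. Lemma 3.1 shows that any change of output metric other than a scalar can completely change which features are cheapest. If those features generalize differently, tuning one regularization parameter need not compensate.

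Training error is more constrained because optimality ties each residual to every available neuron. This gives usable guarantees. For example, Andriopoulos et al. [2026] report $\lambda_{\max}=0.012$ for Reacher. For those targets and arbitrary inputs, (7) limits the increase in training MSE from whitening to about $1\%$ of the total variance. Corollary 4.2 shows that the tuned test MSE can increase by almost all of it.

## 7 Limitations

The results concern global minimizers of wide two-layer networks. They do not cover deeper networks or the dynamics of gradient descent. The constructed inputs are high-dimensional and adversarial, and we do not estimate the required dimensions or sample sizes.

In Theorem 4.1, the input distribution depends on $M$, so the theorem is not an inconsistency result for a fixed distribution. The optimality statement in Theorem 5.2 allows $n$ to grow, and a smaller constant may hold for fixed $n$.

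## 8 Conclusion

For wide two-layer ReLU networks at global optimality, the target distribution places no worst-case restriction on the tuned test errors of inequivalent preprocessings beyond their trivial range. It does not order their training errors either. It does give the additive training guarantee (7), which is optimal over all output dimensions. A theorem that ranks inequivalent preprocessings in this setting must therefore make assumptions about the inputs.

## A Proofs

Since $b$ is unpenalized, we may assume $\mathbb Ey=0$. We write $\|\cdot\|_N$ for the empirical $L^2$ norm on $N$ i.i.d. examples.

We use a standard uniform law of large numbers. If $(X,Y)$ is square-integrable and $B<\infty$, then almost surely

$$\sup_{F\ B\text{-Lipschitz}}\Big|\,\|F(X)-Y\|_N-\|F(X)-Y\|\,\Big|\longrightarrow0.\tag{8}$$

Indeed, when $F(0)=0$, the Arzelà–Ascoli theorem on balls and the envelope $B|X|+|Y|$ give uniform convergence of the mean and second moment of $F(X)-Y$. Adding a constant to $F$ changes neither the variances nor the difference between the empirical and population means. This gives (8) in general.

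### A.1 Proof of Lemma 3.1

Let $S_i=(T_i^\top T_i)^{1/2}$. The matrices $S_i/\operatorname{Tr}S_i$ are distinct. By avoiding finitely many hyperplanes, choose a symmetric $H$ for which the numbers $t_i=\operatorname{Tr}(HS_i)/\operatorname{Tr}S_i$ are distinct. For small $\delta>0$, define

$$Q_i=I+\delta(2t_iH-t_i^2I),$$

$$R_i=(T_iQ_iT_i^\top)^{-1/2}T_iQ_i,\qquad N_i=T_i^\top(T_iQ_iT_i^\top)^{-1/2}T_i.$$

Then $Q_i$ and $N_i$ are positive definite, $R_i^\top R_i=Q_i$, and $R_iN_i=T_i$.

As $\delta\to0$, we have $N_i\to S_i$, so $t_i'=\operatorname{Tr}(HN_i)/\operatorname{Tr}N_i$ tends to $t_i$. Fix $\delta$ such that $|t_i'-t_i|<|t_i'-t_j|$ whenever $j\ne i$.

Let $O_i$ be an orthogonal matrix of eigenvectors of the traceless matrix $N_i^{1/2}(H-t_i'I)N_i^{1/2}$. Consider the $2^n$ vectors $h=N_i^{1/2}O_i\omega$ with $\omega\in\{\pm1\}^n$. Each satisfies $h^\top Hh=t_i'|h|^2$, and the average of $hh^\top$ is $N_i$. Consequently,

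$$|R_jh|^2=|h|^2\big(1+\delta t_i'^2-\delta(t_i'-t_j)^2\big),$$

which is uniquely maximized at $j=i$.

Let $A_i$ consist of the vectors $a=h/|R_ih|$, and set $v_a=2^{-n}|R_ih|\,R_ih$. Then $\sum_{a\in A_i}v_aa^\top=R_iN_i=T_i$. For $a\in A_i$, we have $R_ia=v_a/|v_a|$ and $|R_ja|<1$ for all $j\ne i$. Thus the sets are disjoint, and these finitely many norms $|R_ja|$ are at most $1-\mu$ for some $\mu\in(0,1)$.

Finally, put $\Delta=T_i-\sum_ac_aa^\top$. Then

$$P_i-\sum_ac_a\cdot R_ia=\operatorname{Tr}(R_i^\top\Delta)\le\|R_i\|_F\,\lambda_{\min}(\Sigma)^{-1/2}\,\|\Delta y\|.$$

Since $c_a\cdot R_ia\le|c_a||R_ia|$, this gives (3). □

### A.2 Proof of Lemma 3.2

**(i)** Let $\psi_j(x)$ be the average of $\sigma$ over the $K$ coordinates of block $j$, minus $s/\sqrt{2\pi}$. Set $F_c=\sum_jc_j\psi_j$, which has the stated cost.

Given $\alpha$, the mean of $\psi_j(X(\alpha))$ is $(|s+\sqrt{2\pi}\alpha_j|-s)/\sqrt{2\pi}$. This differs from $\alpha_j$ by at most $2|\alpha_j|\mathbf 1\{\sqrt{2\pi}\alpha_j<-s\}$. The conditional variance is at most $(s+\sqrt{2\pi}\alpha_j)^2/K$. Taking $s$ large and then $K$ large gives $\|\psi_j(X(\alpha))-\alpha_j\|\le\eta$.

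**(ii)** Neurons with $u_l=0$ are constant and can be omitted. Define

$$w_j=\sum_l|v_l|\frac{|u_l^{(j)}|^2}{|u_l|},\qquad g_j=\sqrt{2\pi}\sum_lv_l\,\mathbf 1\{su_l\cdot z+t_l>0\}\;u_l^{(j)}\cdot z^{(j)}.$$

Clearly $\sum_jw_j\le P(f)$. Gaussian conditioning gives

$$\sqrt{2\pi}\;\mathbb E\big[\mathbf 1\{su\cdot z+t>0\}\,u^{(j)}\cdot z^{(j)}\big]=\frac{|u^{(j)}|^2}{|u|}\,e^{-t^2/(2s^2|u|^2)},$$

so $|\mathbb Eg_j|\le w_j$. Also $\|g_j\|\le\sqrt{2\pi}\sum_l|v_l||u_l^{(j)}|$, and Cauchy–Schwarz completes (4).

For (5), by homogeneity and the triangle inequality it suffices to treat one neuron with $|u|=1$. Put

$$U=su\cdot z+t,\qquad V=\sqrt{2\pi}\sum_j\alpha_j\,u^{(j)}\cdot z^{(j)}.$$

Then

$$\big|\sigma(U+V)-\sigma(U)-\mathbf 1\{U>0\}V\big|\le|V|\,\mathbf 1\{|U|\le|V|\}.$$

Given $\alpha$, the variable $V$ is centered Gaussian with variance at most $2\pi|\alpha|^2$. Splitting according to whether $|V|\le\sqrt s$ gives

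$$\mathbb P(|U|\le|V|\mid\alpha)\le s^{-1/2}+2\pi|\alpha|^2/s.$$

By Cauchy–Schwarz, the mean square of the error is at most

$$2\sqrt3\,\pi\;\mathbb E\Big[|\alpha|^2\min\{1,\ s^{-1/2}+2\pi|\alpha|^2/s\}^{1/2}\Big].$$

This bound does not depend on $u,t,K$, and it tends to zero as $s\to\infty$ by dominated convergence. □

### A.3 Proof of Theorem 4.1

Apply Lemma 3.1 to the limits $T_i$, and let $B=1+\max_iP_i$. Let $\zeta>0$ be small. Constants denoted by $C$ depend only on the target distribution and the $T_i$.

**The distribution.** For each $a\in A$, use a *main* feature indexed by $a$ and a *copy* indexed by $a'$. Let $\iota,\chi_1,\dots,\chi_k$ be Bernoulli variables, independent of each other and of $y$, with

$$\mathbb P(\iota=0)=\zeta^6,\qquad\mathbb P(\chi_j=0)=E_j/\operatorname{Tr}\Sigma.$$

For $a\in A_j$, define three centered feature vectors by the following table.

| Vector | Main feature $a$ | Copy $a'$ |
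|---|---|---|
| $\alpha^0$ | $a\cdot y$ | $0$ |
| $\alpha^1$ | $a\cdot y$ | $\iota(1+\zeta)\,a\cdot y$ |
| $\alpha^2$ | $\chi_j\,a\cdot y$ | $0$ |

Fix $s,K$ from Lemma 3.2 for these vectors, with $\eta=\zeta^8$.

Let the *identifier* $o$ be an independent, uniformly random standard basis vector of $\mathbb R^L$. Independently of these variables, an example is an *anchor* with probability $\zeta$ and a *bulk example* otherwise. Its input is

$$x=(X(\alpha^1),\,h_1o)\ \text{ for an anchor},\qquad x=(X(\alpha^2),\,h_2o)\ \text{ for a bulk example}.$$

Here $h_1=\zeta^4\sqrt{\zeta M}$, while $h_2$ and $L$ are chosen below.

**Memorization.** Suppose the training identifiers are distinct. On a set of examples with identifier height $h$, we can add any prescribed vectors $e_m$ to the outputs without changing the other training outputs. Use one zero-bias neuron for the positive part and one for the negative part of each output coordinate, reading only those identifiers. The cost is at most

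$$h^{-1}\Big(2n\sum_m|e_m|^2\Big)^{1/2}.\tag{9}$$

**The good event.** Let $N$ be the number of training anchors, and let $\|\cdot\|_N$ refer to them. Put $\mathcal E_i(F)=\|F(X(\alpha^1))-T_iy\|$. We require the following for all $i$.

- **(a)** $\zeta M/2\le N\le2\zeta M$ and $\|\hat T_i^{-1}-T_i^{-1}\|_{\rm op}\le\zeta$.
- **(b)** Every $B$-Lipschitz $F$ satisfies $\big|\|F(X(\alpha^1))-\hat T_iy\|_N-\mathcal E_i(F)\big|\le\zeta^8$.
- **(c)** Whenever $\sum_j|c_j|\le B$, the bulk residuals $\hat T_iy-F_c(X(\alpha^2))$ can be memorized at cost at most $\zeta^8$.
- **(d)** The training identifiers are distinct.

By (8) and the convergence of $\hat T_i$, conditions (a) and (b) hold with probability at least $1-\varepsilon/3$ for all large $M$. Fix such an $M$.

The supremum, over $i$ and the allowed $c$, of the sum of squared bulk residuals is a finite random variable. Its law does not depend on $h_2$ or $L$. By (9), we can choose $h_2$ so that (c) fails with probability at most $\varepsilon/3$. Finally, take $L$ large enough that (d) fails with probability at most $\varepsilon/3$ and $M/L\le\zeta$. Step 4 may enlarge $L$ further.

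Work on the good event. Fix $i$, any $\gamma>0$, and any minimizer $f$. Set

$$\gamma'=\gamma M/N,\qquad r=\|f(x)-\hat T_iy\|_N.$$

After multiplication by $M/N$, objective (2) equals $\frac12r^2+\gamma'P(f)$ plus a nonnegative bulk loss.

Let $f^\circ$ be $f$ with its identifier weights deleted. Weight decay forces the weights on unseen identifiers to vanish. Hence $f=f^\circ$ on test examples with an unseen identifier.

**Step 1: the cost is controlled at every weight decay.** Take $F_c$ with coefficients $v_a$ on the main features of $A_i$ and zero elsewhere. It has cost $P_i$, and by (b) its empirical anchor error is at most $C\zeta^8$. By (9) and (c), memorizing all its residuals gives an interpolating network of cost at most $P_i+C\zeta^4$. Comparison with $f$ yields

$$P(f)\le P_i+C\zeta^4\le B,\qquad r^2\le C\gamma'.\tag{10}$$

Since the identifiers are distinct and $\sigma$ is 1-Lipschitz,

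$$\|f-f^\circ\|_N\le h_1P(f)/\sqrt N\le C\zeta^4.$$

By (b),

$$\mathcal E_i(f^\circ)\le r+C\zeta^4.\tag{11}$$

**Step 2: the other rules' main features are almost unused.** Apply Lemma 3.2(ii) to $f^\circ$, and put

$$\beta_a=\mathbb Eg_a+(1+\zeta)\,\mathbb Eg_{a'},\qquad W=\sum_{a\in A\setminus A_i}w_a.$$

The sum $\sum_j(\mathbb Eg_j)\alpha^1_j$ equals $\sum_a\beta_a(a\cdot y)$ unless $\iota=0$. The two therefore differ by at most $C\zeta^3$ in $L^2$. By (6) and (11),

$$\Big\|T_iy-\sum_a\beta_a(a\cdot y)\Big\|\le r+C\zeta^3.\tag{12}$$

We claim that

$$W\le C\zeta.\tag{13}$$

*Case I: $\gamma'\le\zeta^2$.* Here $r\le C\zeta$ by (10). Since $|\beta_a|\le(1+\zeta)(w_a+w_{a'})$, inequalities (3) and (12) give

$$(1+\zeta)\big(P(f)-\mu W\big)\ge P_i-C\zeta.$$

Together with (10), this proves (13).

*Case II: $\gamma'>\zeta^2$.* Take $F_c$ with coefficient $\beta_a/(1+\zeta)$ on each copy $a'$ and zero on the main features. Its cost is at most

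$$\sum_a\Big(\frac{w_a}{1+\zeta}+w_{a'}\Big)\le P(f)-\frac\zeta2W.$$

On anchors it approximates $\iota\sum_a\beta_a(a\cdot y)$ to within $C\zeta^8$ in $L^2$. By (12) and (b), its empirical anchor error is at most $r+C\zeta^3$. Memorize its bulk residuals using (c). Optimality of $f$ gives

$$\tfrac12r^2+\gamma'P(f)\le\tfrac12(r+C\zeta^3)^2+\gamma'\big(P(f)-\tfrac\zeta2W+\zeta^8\big).$$

Using $r\le C\sqrt{\gamma'}$, we obtain

$$\tfrac\zeta2W\le C\zeta^3/\sqrt{\gamma'}+C\zeta^6/\gamma'+\zeta^8\le C\zeta^2.$$

This proves (13).

**Step 3: the lower bound.** Norms now refer to a fresh example, conditionally on the training set. When $\chi_i=0$, the vector $\alpha^2$ is supported on main features outside $A_i$. By (4), (5), (13), and the independence of $\alpha^2$ and $z$,

$$\big\|\mathbf 1\{\chi_i=0\}\big(f^\circ(X(\alpha^2))-f^\circ(X(0))\big)\big\|\le C\sqrt\zeta.\tag{14}$$

The variable $f^\circ(X(0))$ is independent of $(y,\chi_i)$. Therefore

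$$\big\|\mathbf 1\{\chi_i=0\}\big(\hat T_i^{-1}f^\circ(X(0))-y\big)\big\|^2\ge\mathbb P(\chi_i=0)\operatorname{Tr}\Sigma=E_i.$$

Counting only bulk test examples with unseen identifiers, the test MSE is at least

$$(1-\zeta)^2\big(\sqrt{E_i}-C\sqrt\zeta\big)_+^2.$$

For small $\zeta$, this proves (i).

**Step 4: the upper bound.** Take $\gamma=\gamma_0=\zeta^9$. Then $\gamma'\le2\zeta^8$, so (10) and (11) give $\mathcal E_i(f^\circ)\le C\zeta^4$. Conditioning on $\iota=0$, which has probability $\zeta^6$, gives

$$\|f^\circ(X(\alpha^0))-T_iy\|\le C\zeta.\tag{15}$$

Take conditional expectations given $z$ in (15) and in (5) for $\alpha^0$. Since $y$ and $\alpha^0$ are centered, this shows that $\|f^\circ(X(0))\|\le C\zeta$.

When $\chi_i=1$, the vectors $\alpha^2$ and $\alpha^0$ differ only on main features outside $A_i$. As in (14),

$$\big\|\mathbf 1\{\chi_i=1\}\big(f^\circ(X(\alpha^2))-f^\circ(X(\alpha^0))\big)\big\|\le C\sqrt\zeta.$$

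Combining these estimates with (14) and (a), we obtain

$$\|\hat T_i^{-1}f^\circ(X(\alpha^2))-\chi_iy\|\le C\sqrt\zeta.$$

Since $\|\chi_iy-y\|^2=E_i$ and the anchor error is small, $f^\circ$ has test MSE at most $E_i+C\sqrt\zeta$.

Finally, $f$ and $f^\circ$ differ only on previously seen identifiers, so

$$\|f-f^\circ\|\le B\max\{h_1,h_2\}\sqrt{M/L}.$$

This is at most $\zeta$ when $L$ is large enough. Choosing $\zeta$ small in terms of $\varepsilon$ proves (ii). □

### A.4 Realizing a group lasso

For centered, square-integrable $(\alpha,y)$, consider

$$\min_c\ G(c),\qquad G(c)=\frac12\Big\|Ty-\sum_jc_j\alpha_j\Big\|^2+\gamma\sum_j|c_j|.\tag{16}$$

By convexity, coefficients $c^*$ with residual $r^*=Ty-\sum_jc_j^*\alpha_j$ are optimal exactly when

$$|\mathbb E[r^*\alpha_j]|\le\gamma\ \text{ for all }j,\qquad\mathbb E[r^*\alpha_j]=\gamma c_j^*/|c_j^*|\ \text{ if }c_j^*\ne0.\tag{17}$$

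Expanding the square and using (17) gives

$$G(c)\ge G(c^*)+\tfrac12\Big\|\sum_j(c_j-c_j^*)\alpha_j\Big\|^2.\tag{18}$$

**Lemma A.1.** *Fix $\gamma,\varepsilon>0$ and finitely many rules. There are $s,K$ such that, on i.i.d. examples $(X(\alpha),y)$ and with probability tending to one, every minimizer for a rule with limit $T$ has training MSE within $\varepsilon$ of $\|T^{-1}r^*\|^2$.*

*Proof.* Use Lemma 3.2 with small $\eta$. Implicit constants below do not depend on $\eta,s,K$. Comparison with $F_{c^*}$ bounds the empirical objective by $G(c^*)+O(\eta)$ with probability tending to one. In particular, $P(f)=O(1)$. By (8) and $\hat T\to T$,

$$\tfrac12\|f(X(\alpha))-Ty\|^2+\gamma P(f)\le G(c^*)+O(\eta).$$

Let $\bar f$ be the average of $f(X(\alpha))$ over $z$. By (5), it is within $O(\eta)$ of $b_0+\sum_jc_j\alpha_j$, where $b_0=\mathbb Ef(X(0))$ and $c_j=\mathbb Eg_j$. Also $\sum_j|c_j|\le P(f)$. Orthogonality gives

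$$\tfrac12\|f(X(\alpha))-\bar f\|^2+\tfrac12|b_0|^2+G(c)\le G(c^*)+O(\eta).$$

By (18), $\|Ty-f(X(\alpha))-r^*\|=O(\sqrt\eta)$. Apply (8) to $\hat T^{-1}f$ with target $y$, and take $\eta$ small. □

### A.5 Proof of Theorem 5.1

Take the sets $A_j$ from Lemma 3.1 and exponents $1>p_1>\dots>p_k>1/2$. For small $\ell>0$, let $\tau_j=\ell^{p_j}$. With independent standard Gaussians $\xi_a$, independent of $y$, define

$$\alpha_a=(\gamma/\ell)(a\cdot y+\tau_j\xi_a),\qquad a\in A_j.$$

After rescaling the coefficients, (16) for $T_i$ becomes the minimization of $\frac12\|r\|^2+\ell\sum_a|c_a|$, where

$$\|r\|^2=\Big\|T_iy-\sum_ac_a(a\cdot y)\Big\|^2+\sum_j\tau_j^2\sum_{a\in A_j}|c_a|^2.\tag{19}$$

The coefficients $v_a$ on $A_i$ give objective at most $C\tau_i^2+\ell P_i$. At an optimum, put $W=\sum_{a\notin A_i}|c_a|$. Then (3) implies

$$\tfrac12\|r\|^2+\ell\mu W\le C\tau_i^2+C\ell\|r\|.$$

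Since $\ell\le\tau_i$, we get $\|r\|\le C\tau_i$ and $W\le C\tau_i^2/\ell$. Both tend to zero with $\ell$.

A second use of (3) gives $\sum_{a\in A_i}|c_a|\ge P_i/2$ for small $\ell$, so (19) gives $\|r\|\ge\tau_i/C$. Thus $\|T_i^{-1}r\|^2$ is within constant factors of $\tau_i^2$. Since $\tau_{i+1}/\tau_i\to\infty$, we may fix $\ell$ so that consecutive errors have ratio greater than $2\Lambda$. Lemma A.1 completes the proof. □

### A.6 Proof of Theorem 5.2

**(i)** Use empirical inner products, and put $\rho=\|T^{-1}\|_{\rm op}$. Let $e$ be the centered targets, so that $\|e\|^2=\operatorname{Tr}\hat\Sigma$. Let $p$ and $q$ be the original-scale residuals of the raw and preprocessed minimizers. Both have mean zero.

Normalize neurons so that $|u|^2+t^2=1$, and center their outputs. Let $r$ be the residual at a minimizer of (2). Adding a neuron $h$ with a small output weight shows that $|M^{-1}\sum_mr_mh(x_m)|\le\gamma$. Varying a nonzero output weight $v_l$ shows that, for its neuron, this vector equals $\gamma v_l/|v_l|$.

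Write $e-p=\sum_lv_lh_l$ and $T(e-q)=\sum_lv_l'h_l'$, omitting zero terms. Applying these conditions to $r=p$ and $r=Tq$ gives

$$\langle e-p,q\rangle\le\rho\gamma\sum_l|v_l|=\rho\langle e-p,p\rangle,\qquad\langle e-q,q\rangle=\gamma\sum_l\frac{|T^{-1}v_l'|^2}{|v_l'|}\ge0.\tag{20}$$

*Case $\rho\le\varphi$.* Expansion verifies that

$$\begin{aligned}\rho^2\|e\|^2+(1+2\rho)\big(\|p\|^2-\|q\|^2\big)={}&\|\rho e-(1+2\rho)p+q\|^2\\&+2(1+2\rho)\langle e-p,\rho p-q\rangle\\&+2(1+\rho)\langle e-q,q\rangle.\end{aligned}\tag{21}$$

The right side is nonnegative by (20), which proves (7).

*Case $\rho\ge\varphi$.* Put $\theta=1/\rho$, $F=e-q$, and $H=p-\theta q$. Then

$$\begin{aligned}(1-\theta^2)\|e\|^2+\|p\|^2-\|q\|^2={}&2(1-\theta^2)\langle e-q,q\rangle+\frac{2\theta}{1-\theta}\langle e-p,H\rangle\\&+(1-\theta^2)\|F\|^2-\frac{2\theta}{1-\theta}\langle F,H\rangle+\frac{1+\theta}{1-\theta}\|H\|^2.\end{aligned}$$

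The first two terms on the right are nonnegative by (20). The remaining quadratic form is positive semidefinite when $\theta/(1-\theta)\le1+\theta$, which is equivalent to $\rho\ge\varphi$. This proves (7).

**(ii)** We first find vectors attaining equality. Let $e$ be a unit vector in $\mathbb R^2$. If $\rho\ge\varphi$, take $q=e$ and $p=e/\rho$. If $\rho<\varphi$, choose

$$\langle e,q\rangle=\|q\|^2=\frac{\rho(1+\rho)}{1+2\rho}<1,\qquad p=\frac{\rho e+q}{1+2\rho}.$$

In both cases, direct calculation gives

$$\langle e-p,q\rangle=\rho\langle e-p,p\rangle>0,\qquad\langle e-q,q\rangle=0,\qquad\|q\|^2-\|p\|^2=\Gamma(\rho).$$

Take a convex combination of this Gram matrix with that of $(e,e/2,te)$, where $0<t<\min\{1,\rho/2\}$, giving small positive weight to the latter. Realize the result by centered, jointly Gaussian scalars, again called $e,p,q$. Then $\|e\|=1$, and

$$\kappa:=\langle e-p,p\rangle>0,\qquad\kappa':=\langle e-q,q\rangle>0,\qquad|\langle e-p,q\rangle|\le\rho\kappa,$$

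while $\|q\|^2-\|p\|^2\ge\Gamma(\rho)-\varepsilon/2$.

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^m$, and set $y=(\rho e,\xi/m)$. For large $m$, we have $\lambda_{\max}=\rho^2$, $\operatorname{Tr}\Sigma=\rho^2+1/m$, and $\bar\lambda<\varepsilon$. Whitening and normalization have the same limit $T$, with $Ty=(e,\xi)$.

Put $Z=(\kappa'+m/4)^{1/2}$ and use the features

$$\alpha_0=\frac{\gamma(e-p)}{\rho\kappa},\qquad\alpha_\omega=\frac\gamma Z\Big(\frac{e-q}{\sqrt{\kappa'}}+\omega\cdot\xi\Big),\quad\omega\in\{\pm1\}^m.$$

For raw targets, take $c_0=(\rho^2\kappa/\gamma,0)$ and $c_\omega=0$. The residual is $r=(\rho p,\xi/m)$, and

$$\mathbb E[r\alpha_0]=(\gamma,0),\qquad|\mathbb E[r\alpha_\omega]|^2=\frac{\gamma^2}{Z^2}\Big(\frac{\rho^2\langle e-q,p\rangle^2}{\kappa'}+\frac1m\Big).$$

Thus (17) holds once $m$ exceeds a threshold that does not depend on $\gamma$.

For transformed targets, take $c_0=0$ and $c_\omega=2^{-m}(Z/\gamma)(\sqrt{\kappa'},\omega/2)$. The fit is $(e-q,\xi/2)$ and the residual is $r=(q,\xi/2)$. Now

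$$|\mathbb E[r\alpha_0]|=\frac{\gamma|\langle e-p,q\rangle|}{\rho\kappa}\le\gamma,\qquad\mathbb E[r\alpha_\omega]=\frac\gamma Z\big(\sqrt{\kappa'},\omega/2\big)=\gamma\frac{c_\omega}{|c_\omega|}.$$

So (17) holds here too.

The transformed error exceeds the raw error, in original units, by

$$\rho^2\big(\|q\|^2-\|p\|^2\big)-\frac3{4m}.$$

For large $m$, this is strictly greater than $(\Gamma(\rho)-\varepsilon)\operatorname{Tr}\Sigma$. Lemma A.1 transfers the inequality to ReLU networks. □
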